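# The Price of a Public Reliability Score: Sharp Limits for Feedback Rating Under Unknown Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—A worker's public score is both the platform's estimate of her reliability and an influence on her next rating. This paper determines what that double role costs when the strength of the influence is unknown. We consider ratings in $[0,1]$ whose mean moves from the displayed score toward the truth by between $b$ and $\Lambda$ times the gap, where $\Lambda$ is fixed. A rule has price $H$ if $H(\ln(1/\delta)+O(1))/(b\epsilon)^2$ ratings give accuracy $\epsilon$ with probability $1-\delta$, for all $\epsilon$ and $\delta$. Under linear bias, the price is constant if $b$ is known or if the estimate may differ from the displayed score. We prove that it cannot be constant otherwise. *(1) Every public rule with price $H\ge1$ for unbiased raters has price at least $b^{-1/H}/60$ at strength $b$. (2) For every $\zeta>0$ and all large $H$, an explicit rule has price $\max\{H,O(b^{-(1+\zeta)/H})\}$ for all $b$ at once, even under nonlinear, history-dependent bias.* Hence the optimal price over $b\in[1/\kappa,1]$ is $(1+o(1))\ln\kappa/\ln\ln\kappa$ as $\kappa\to\infty$, whereas deterministic weighted averages pay $\Omega(\kappa)$. The optimal sensitivity to adaptively falsified ratings obeys the same law, with the same leading constant, and the same rule attains it.

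**Index Terms**—Crowdsensing, feedback rating, adaptive stochastic approximation, large deviations, adversarial robustness

## 1 Introduction

Crowdsensing platforms depend on workers whose reliability is unknown. Xie and Lui [1] proposed to reveal it through feedback ratings, which the platform aggregates into a public score. They observed that the score feeds back into the ratings: requesters lean toward it, and workers use it to choose tasks. They proved that a class of weighted averages converges despite this feedback. For linear biases, they also bounded the number of ratings that a given weighted average needs.

The best weights depend on the strength of the bias, which an operator does not know. A wrong choice is expensive.

**Example 1 (Rating bias).** Suppose the mean rating is $0.9$ times the displayed score plus $0.1$ times the true reliability. Under the simple average, an early error decays like $n^{-0.1}$. Halving it takes about a thousand times as many ratings.

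One may hope that a nonlinear rule can learn the bias and remove it at no cost. Classical adaptive stochastic approximation supports this hope, since it attains the optimal asymptotic variance for an unknown slope [2], [3]. However, learning the bias requires moving the score, and the score is supposed to be correct.

**Example 2 (Two explanations).** A worker's score and ratings have averaged $0.5$ for a long time. Her ratings now average $0.501$. Perhaps the raters are unbiased, her reliability is $0.5$, and the recent excess is luck or light fraud. Or perhaps the raters put weight $0.995$ on the score, her reliability is $0.7$, and luck or light fraud depressed the earlier ratings. Displaying $0.7$ would settle the matter quickly. Under the first explanation, it would also turn a tiny disturbance into a large public error.

This paper answers three questions. *(1) Can any rule escape this dilemma? (2) If not, how many ratings does the best rule need? (3) How far can misbehaving ratings move the best score?* Our contributions are:

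- We prove a tradeoff that binds every public rule, including nonlinear and randomized ones. It holds already for binary ratings with linear bias.
- We construct a rule that matches the exponent of this tradeoff up to a factor $1+\zeta$, once the price $H$ is large enough. It does not know $b$, and it tolerates nonlinear, history-dependent bias and an adaptive attacker.
- For a range $b\in[1/\kappa,1]$, we deduce that the optimal prices of noise and of manipulation are both $(1+o(1))\ln\kappa/\ln\ln\kappa$. The noise price of a deterministic weighted average is $\Omega(\kappa)$.

Section 2 gives the model, and Section 3 states the results. Section 4 reviews earlier work, and Section 5 concludes. All proofs are in the appendices.

## 2 System Model

### 2.1 Scores and Aggregation Rules

Fix a worker with reliability $\theta\in[0,1]$. After ratings $R_1,\dots,R_i\in[0,1]$, the platform displays a score $\Theta_i\in[0,1]$.

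**Definition 1.** *A public rule computes each $\Theta_i$ as a measurable function of $R_1,\dots,R_i$ and an independent random seed. The displayed score $\Theta_i$ is also its estimate of $\theta$.*

The weighted averages of [1], $\Theta_i=\sum_{j\le i}w_jR_j/\sum_{j\le i}w_j$ with deterministic $w_1>0$ and $w_j\ge0$, are public rules.

### 2.2 Rating Behavior Model

Let $\mathcal F_i$ contain everything that has happened up to the display of $\Theta_i$. The next honest rating $R^\circ_{i+1}\in[0,1]$ satisfies

$$\mathbb E[R^\circ_{i+1}\mid\mathcal F_i]=\Theta_i+k_i(\theta-\Theta_i),\qquad b\le k_i\le\Lambda,\tag{1}$$

where $k_i$ is $\mathcal F_i$-measurable and $0<b\le1\le\Lambda$. We call $b$ the *restoring strength*. A small $b$ allows raters to copy the score almost entirely. The bound $\Lambda$ is fixed and known.

Let $\mathcal B(b)$ be the class of all behaviors satisfying (1), for any $\theta$. Let $\mathcal L(b)\subset\mathcal B(b)$ be the linear subclass, in which ratings are binary and $k_i\equiv b$. Thus $\mathcal L(1)$ describes independent, unbiased raters.

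### 2.3 Misbehaving Rating Model

An attacker sees the past and the honest rating $R_i^\circ$, and may replace it by any $R_i\in[0,1]$. The attacker may randomize. We write $L_n=|\{i\le n:R_i\ne R_i^\circ\}|$. The platform knows no bound on $L_n$, which may grow linearly in $n$.

### 2.4 Technical Questions

We measure a rule by its sensitivity to noise and to attacks, in units that account for the weak signal.

**Definition 2.** *Let $\mathcal C$ be $\mathcal L(b)$ or $\mathcal B(b)$. A rule has noise price $H$ on $\mathcal C$ if there is a finite $A$ such that, without an attacker,*

$$\mathbb P\left[|\Theta_n-\theta|>\frac1b\sqrt{\frac{H(A+\ln(1/\delta))}{n}}\right]\le\delta\tag{2}$$

*for all behaviors in $\mathcal C$, all $n\ge1$ and all $\delta\in(0,1)$. It has manipulation price $H$ on $\mathcal C$ if there is a sequence $\varepsilon_n\to0$ such that*

$$\mathbb E|\Theta_n-\theta|\le\frac{H\,\mathbb E[L_n]}{bn}+\varepsilon_n\tag{3}$$

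*for all behaviors in $\mathcal C$, all attackers and all $n\ge1$.*

With noise price $H$, the score is $\epsilon$-accurate with probability $1-\delta$ after $H(A+\ln(1/\delta))/(b\epsilon)^2$ ratings. As in Theorem 2 of [1], one rule serves all $\epsilon$ and $\delta$. We ask how small these prices can be when the rule does not know $b$.

## 3 Theoretical Analysis

We first set benchmarks. We then state a lower bound, give a rule that reaches it, and deduce the optimal prices.

### 3.1 Implications From the Model

In [1], the mean rating is $q(\Theta_i,\tilde\Theta_i)$, where $\tilde\Theta_i$ is the data quality resulting from the worker's task selection. The first rating is modeled separately there, and can be counted here as one misbehaving rating.

**Lemma 1.** *Consider the model of [1] on the scale $[0,1]$, under its Assumptions 1–3 with derivative bound $\varrho$. If also $\partial q/\partial\tilde\Theta\ge b$, then (1) holds for $i\ge1$ with $\Lambda=\max\{1,\varrho(1+\varrho^3)\}$.*

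So (1) covers both the requesters' rating bias and the workers' cognitive bias.

**Lemma 2.** *(a) For each $b$, a public rule that knows $b$ has noise price $1/2$ and manipulation price $1$ on $\mathcal L(b)$.*

*(b) If the estimate may differ from the displayed score, a single procedure has noise price $1$ and manipulation price $2$ on every $\mathcal L(b)$.*

In the linear model, therefore, neither a public score nor an unknown bias costs more than a constant factor on its own.

### 3.2 A Speed Limit for Public Scores

**Theorem 1.** *Let $H\ge1$ and $0<b<1$, and consider any public rule.*

*(a) If it has noise price $H$ on $\mathcal L(1)$ and noise price $H'$ on $\mathcal L(b)$, then $H'\ge b^{-1/H}/60$.*

*(b) If it has manipulation price $H$ on $\mathcal L(1)$ and manipulation price $H'$ on $\mathcal L(b)$, then $H'\ge b^{-1/H}/8$.*

In particular, no public rule has a bounded price over all $b\in(0,1]$. The proof makes Example 2 quantitative. A rule that is accurate for unbiased raters can enlarge a displacement of its score only at the rate $n^H$. Under strong bias, it must enlarge the displacement by a factor of order $1/b$. Meanwhile, the number of ratings grows by a factor of order $b^{-1/H}$.

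### 3.3 Reaching the Limit

The *tethered rule* has parameters $\gamma,\alpha,z,\tau>0$. It keeps a position $x_t$, a slowly moving anchor $c_t$, a radius $r_t$ and a direction $\sigma_t$. Initially $x_0=c_0=1/2$, $r_0=1$ and $\sigma_{-1}=1$.

Batch $t=0,1,\dots$ consists of $m_t=\lceil\mu_t\rceil$ ratings, where $\mu_t=e^{\tau t}/\gamma$. During this batch, the rule displays the point of $[0,1]$ nearest to $x_t$. Let $Y_t$ be the batch's average rating minus $x_t$. The rule then updates

$$\begin{aligned}
\sigma_t&=\begin{cases}\operatorname{sgn}Y_t,&|Y_t|\ge z/\sqrt{m_t},\\ \sigma_{t-1},&\text{otherwise},\end{cases}\\
x_{t+1}&=x_t+\gamma\sigma_tr_t,\\
c_{t+1}&=(1-\alpha)c_t+\alpha x_{t+1},\\
r_{t+1}&=\max\Big\{(1-\alpha)r_t,\ |x_{t+1}-c_{t+1}|,\ \alpha\big(|Y_t|+z/\sqrt{m_t}\big)\Big\}.
\end{aligned}\tag{4}$$

While the direction persists, the score leaves its anchor at about the rate $n^{\gamma/\tau}$. We set this rate just below the speed limit. The last term of the maximum keeps the radius from falling far below $b$ times the error, although the rule knows neither quantity.

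**Theorem 2.** *For every $\zeta>0$ and $\Lambda\ge1$, there are constants $H_0\ge A\ge1$ with the following property. For each $H\ge H_0$, the parameters of the tethered rule can be chosen, depending only on $(\zeta,\Lambda,H)$, so that*

$$\mathbb P\big[\,|\Theta_n-\theta|\le\min\{U+2V,\ AU+V\}\,\big]\ge1-\delta$$

*for every $b\in(0,1]$, every behavior in $\mathcal B(b)$, every attacker, every $n\ge1$ and every $\delta\in(0,1)$. Here*

$$U=\frac1b\sqrt{\frac{\Pi(b)(A+\ln(1/\delta))}{n}},\qquad V=\frac{\Pi(b)L_n}{bn},\qquad \Pi(b)=\max\big\{H,\ Ab^{-(1+\zeta)/H}\big\}.$$

*In particular, the rule has noise price and manipulation price $\Pi(b)$ on every $\mathcal B(b)$.*

Theorem 2 shows that the exponent $1/H$ in Theorem 1 is asymptotically exact as $H\to\infty$. A single rule converges at the rate $n^{-1/2}$ for every $b>0$. Its distortion under attack is bounded in proportion to the current fraction of misbehaving ratings, however they are timed.

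### 3.4 The Minimum Number of Ratings

**Theorem 3.** *Fix $\Lambda$. Let $H^*(\kappa)$ be the infimum of those $H$ for which some public rule has noise price $H$ on $\mathcal B(b)$ for all $b\in[1/\kappa,1]$. Then*

$$H^*(\kappa)=(1+o(1))\frac{\ln\kappa}{\ln\ln\kappa}\qquad(\kappa\to\infty).$$

*The same formula holds for the manipulation price, and for both prices with $\mathcal L(b)$ in place of $\mathcal B(b)$. The tethered rule attains all four simultaneously.*

Thus nonlinearity and history dependence cost nothing to leading order. Restricting the platform to weighted averages costs far more.

**Theorem 4.** *If a deterministic weighted average has noise price $H\ge1$ on $\mathcal L(1)$, then it has no finite noise price on $\mathcal L(b)$ for any $b<1/(18H)$.*

**TABLE 1.** Noise Price on $\mathcal L(b)$ Over $b\in[1/\kappa,1]$, for Large $\kappa$

| Setting | Price |
|---|---|
| Known bias, public score | at most $1/2$ |
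| Unknown bias, separate estimate | at most $1$ |
| Unknown bias, best public rule | $(1+o(1))\ln\kappa/\ln\ln\kappa$ |
| Unknown bias, deterministic weighted average | at least $\kappa/18$ |

## 4 Related Work

The feedback model and the question of the minimum number of ratings are due to Xie and Lui [1]. Their rate bound concerns weighted averages under linear bias, and their robustness theorem gives convergence under finitely many misbehaving ratings. We optimize over all rules and quantify the effect of arbitrarily many such ratings.

Model (1) is a Robbins–Monro problem [4] in which every query must also be the estimate. Lai and Robbins [2], [3] showed that such procedures can attain the optimal asymptotic variance without knowing the slope. Theorem 1 does not contradict this, because the noise price concerns the tail exponent. It shows that their efficiency has no counterpart for tail exponents or for sensitivity to contamination, even up to a constant factor.

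Iterate averaging [5] and the adaptive bisection methods of Zhu *et al.* [6] and Yu *et al.* [7] separate the estimate from the queries. So does Lemma 2(b), a standard two-point device; see also Shehu [8]. Cutkosky [9] gives guarantees for every queried point in stochastic convex optimization.

The closest lower bound is due to Ge *et al.* [10]. For least squares with condition number $\kappa$, they show that stochastic gradient descent with any step-size schedule can lose a factor $\Omega(\kappa/\ln\kappa)$ infinitely often. Theorem 4 is a scalar relative of that result. Theorem 1 applies to arbitrary data-dependent rules, and Theorem 2 shows that these do exponentially better. To our knowledge, both are new. Carmon and Hinder [11] establish prices of adaptivity that arise without any constraint on the queries. Devroye *et al.* [12] study the cost of serving many confidence levels with one mean estimator.

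Our rule borrows several ideas. Sign-based step adaptation goes back to Kesten [13] and appears in RPROP [14]. Recovery from wrong decisions by zooming out is familiar from noisy search [15], [16]. Bounding a failure exponent by the least energy of a harmful disturbance is a standard large-deviation idea, used recently for subgradient methods in [17].

## 5 Conclusion

A score that must be accurate whenever it is displayed can explore only at a limited speed. Over a range $\kappa$ of unknown bias strengths, this costs a factor $(1+o(1))\ln\kappa/\ln\ln\kappa$, both in the number of ratings at high confidence and in sensitivity to manipulation. The constants $A$ and $H_0$ in our upper bound are very large, and we make no empirical claim for the tethered rule. The exact price for a fixed $\kappa$ remains open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By Lemmas 1 and 2 of [1], $\tilde\Theta_i$ is a non-increasing, $\varrho^3$-Lipschitz function of $\Theta_i$ that equals $\theta$ at $\theta$. Hence $\tilde\Theta_i-\Theta_i=s(\theta-\Theta_i)$ for some $s\in[1,1+\varrho^3]$. Since $q(x,x)=x$, the mean value theorem gives $q(\Theta_i,\tilde\Theta_i)-\Theta_i=s'(\tilde\Theta_i-\Theta_i)$ for some $s'\in[b,\varrho]$. Take $k_i=ss'$. ∎

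**Proof of Lemma 2.** (a) Display the running average of the values $\Theta_i+(R_{i+1}-\Theta_i)/b$, clipped to $[0,1]$. With honest ratings, each value has conditional mean $\theta$ and conditional range $1/b$. The Azuma–Hoeffding inequality gives the tail bound $2e^{-2nb^2\epsilon^2}$. Each misbehaving rating changes its term by at most $1/b$.

(b) Display $0$ and $1$ alternately. Let $\hat p_0$ be the average rating at display $0$, and let $\hat p_1$ be one minus the average rating at display $1$. Their honest means are $p_0=b\theta$ and $p_1=b(1-\theta)$. Choose $\hat\theta\in[0,1]$ with $(1-\hat\theta)\hat p_0=\hat\theta\hat p_1$. Then

$$b|\hat\theta-\theta|=|(1-\hat\theta)p_0-\hat\theta p_1|\le\max_j|\hat p_j-p_j|.$$

Without an attacker, this gives the tail bound $4e^{-2\lfloor n/2\rfloor b^2\epsilon^2}\le4e^{1-nb^2\epsilon^2}$ for $\epsilon\le1$. An attacker adds at most $2L_n/n+O(1/n)$ to the maximum. ∎

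## Appendix B: Proof of Theorem 1

Fix $D\in(0,1/2]$ and put

$$a=bD,\qquad e_i=\Theta_i-\tfrac12,\qquad u_i=(1-b)e_i+a.$$

We use three laws for the seed and the binary ratings.

- Under $\mathbb P_1$, every rating has conditional mean $1/2$. This is $\mathcal L(1)$ with $\theta=1/2$.
- Under $\mathbb P_b$, the rating $R_{i+1}$ has conditional mean $1/2+u_i$. This is $\mathcal L(b)$ with $\theta=1/2+D$.
- Under $\mathbb Q$, the first $T$ ratings follow the conditional laws of $\mathbb P_1$, and the others follow those of $\mathbb P_b$.

We examine the score at time $N=\lfloor\lambda T\rfloor$, where $\lambda\ge1$ is fixed and $T\to\infty$.

### B.1 Noise Price

Take $D=1/(4\sqrt H)$ and $\lambda=\max\{1,b^{-1/H}/6\}$. Let $G=\{|e_N|\le D/2\}$. We first show that $\mathbb Q[G]\to1$. This follows directly from (2) if $\lambda=1$, so assume $\lambda>1$.

By (2), $\mathbb P_1[ne_n^2/H>y]\le e^{A-y}$. Since $ne_n^2/H\le n$, we get $\mathbb E_1\exp(ne_n^2/H)\le1+ne^A$. Let $\rho_n$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P_1$ up to time $n$, and let $g=Ta^2/(4H)$. Changing measure,

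$$\mathbb Q\big[ne_n^2/H>\ln\rho_n+g\big]\le e^{-g}(1+ne^A).\tag{5}$$

For $i\ge T$, the increment $\ln\rho_{i+1}-\ln\rho_i$ has conditional $\mathbb Q$-mean

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+u_i)\,\|\,\mathrm{Ber}(\tfrac12)\big)=\sum_{k\ge1}\frac{(2u_i)^{2k}}{2k(2k-1)}\le2u_i^2+4u_i^4.$$

Its conditional second moment is at most $2$, because $y\ln^2(2y)\le1$ on $(0,1]$. By Kolmogorov's maximal inequality for martingales, the centered partial sums stay below $g$ up to time $N$ with probability $1-O(1/T)$. Combine this with a union bound over (5). With $\mathbb Q$-probability tending to one,

$$e_n^2\le\frac Hn\sum_{i=T}^{n-1}(2u_i^2+4u_i^4)+\frac{a^2}2\qquad(T\le n\le N).\tag{6}$$

Assume (6). Put $S_n=\sum_{i=T}^{n-1}u_i^2$ and $\Phi_n=S_n+3a^2n$. We show by induction that

$$\Phi_n\le3a^2T(n/T)^{2H+1}\quad\text{and}\quad|e_n|\le D/2\qquad(T\le n\le N).$$

The first bound holds at $T$. Suppose it holds at $n$, and the second holds at all times in $[T,n)$. At those times $|u_i|\le D$, so (6) gives

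$$e_n^2\le2H(1+2D^2)\frac{S_n}n+\frac{a^2}2\le(2H+1)\frac{\Phi_n}n\le9Ha^2\lambda^{2H}=\frac{9HD^2}{36^H}\le\frac{D^2}4.$$

Since $(2H+\frac12)(1+2D^2)\le2H+1$, the first inequality of this chain also gives

$$u_n^2\le\Big(1+\frac1{4H}\Big)e_n^2+(1+4H)a^2\le(2H+1)\frac{S_n}n+(2+4H)a^2.$$

As $5+4H\le3(2H+1)$, we obtain

$$\Phi_{n+1}\le\Phi_n\Big(1+\frac{2H+1}n\Big)\le\Phi_n(1+1/n)^{2H+1}.$$

This completes the induction, so $\mathbb Q[G]\to1$.

We now compare $\mathbb Q$ with $\mathbb P_b$ up to time $N$. Their conditional laws differ only during the first $T$ ratings. Hence

$$\mathrm{KL}(\mathbb Q\|\mathbb P_b)=\sum_{i<T}\mathbb E_1\big[-\tfrac12\ln(1-4u_i^2)\big].$$

Here $|u_i|\le1/2-b/4$, and $u_i\to a$ in $\mathbb P_1$-probability. By bounded convergence, the sum divided by $T$ tends to $-\frac12\ln(1-4a^2)$. This is at most $2.5a^2$, because $a\le1/4$.

On $G$, the score is at least $D/2$ away from $1/2+D$. Thus (2) gives $\mathbb P_b[G]\le\exp(A'-Na^2/(4H'))$ for some constant $A'$. By data processing,

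$$\mathbb Q[G]\ln(1/\mathbb P_b[G])\le\mathrm{KL}(\mathbb Q\|\mathbb P_b)+\ln2.$$

Divide by $T$ and let $T\to\infty$. This gives $\lambda/(4H')\le2.5$, so $H'\ge b^{-1/H}/60$. ∎

### B.2 Manipulation Price

Take $D=1/2$ and $\lambda=\max\{1,b^{-1/H}/4\}$. An attacker can shift the mean of a binary rating by $u$ by altering it with probability $|u|$. So $\mathbb Q$ arises from $\mathbb P_1$ under an attack with

$$\mathbb E[L_n]=S_n:=\sum_{i=T}^{n-1}\mathbb E_{\mathbb Q}|u_i|.$$

For large $T$ and $n\ge T$, (3) gives $\mathbb E_{\mathbb Q}|e_n|\le HS_n/n+a$. Hence $S_{n+1}\le S_n(1+H/n)+2a$. The quantity $\Phi_n=S_n+2an$ therefore satisfies $\Phi_{n+1}\le\Phi_n(1+(H+1)/n)$. It follows that

$$\mathbb E_{\mathbb Q}|e_n|\le H\Phi_n/n\le2Ha(n/T)^H.$$

If $\lambda>1$, this yields $\mathbb E_{\mathbb Q}|e_N|\le2HD/4^H\le D/2$. If $\lambda=1$, the same bound holds for large $T$ because $S_T=0$.

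The law $\mathbb Q$ also arises from $\mathbb P_b$ under an attack on the first $T$ ratings. That attack has $\mathbb E[L_N]=\sum_{i<T}\mathbb E_1|u_i|\le aT+o(T)$. Applying (3) on $\mathcal L(b)$ gives $D/2\le H'D/\lambda+o(1)$. Thus $H'\ge\lambda/2\ge b^{-1/H}/8$. ∎

## Appendix C: Proof of Theorem 2

We bound the noise once and then argue path by path. Throughout this appendix, $\gamma$ is smaller than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

### C.1 Parameters and Preliminary Lemmas

Define, in this order,

$$p=\ln\frac1\gamma,\qquad z^2=\frac{4p}{\gamma^3},\qquad \ell_0=\lceil120\gamma^{-6}\rceil,\qquad N=2\ell_0\lceil41\gamma^{-3}\rceil,$$

$$\alpha=\frac{\gamma}{4N\Lambda},\qquad J=\Big\lceil\frac1\alpha\ln\frac6\gamma\Big\rceil,\qquad M=2(N+1)(J+1),\qquad\nu=\frac\gamma{2M}.$$

Then $\nu\le\alpha/4$ and $e^{\nu M}\le1+\gamma$. We allow any $\tau\in(0,\nu]$ and any

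$$A\ge\max\big\{p/\nu,\ 16z^2/\gamma^3,\ 2K_0^2/\gamma^2\big\},\qquad K_0=1+4^M(1+z).$$

In particular, $A\ge pM$. Two further quantities depend on $b$ and are used only in the analysis:

$$\ell_1=\ell_0+\Big\lceil\frac{\ln(1/(\alpha b))}{\gamma-4\gamma^2}\Big\rceil,\qquad\omega=\max\Big\{1,\ \frac{40e^{\tau\ell_1}}{\gamma^6\ell_1}\Big\}.$$

Write $e_t=x_t-\theta$. The displayed score $\Theta$ lies between $x_t$ and $\theta$. By (1), an honest rating minus $x_t$ has conditional mean $k_i(\theta-\Theta)+(\Theta-x_t)$, which equals $-ke_t$ for some $k\in[b,\Lambda]$. Therefore

$$Y_t=-\bar k_te_t+\xi_t,\qquad\xi_t=\frac{Z_t}{\sqrt{m_t}}+\frac{F_t}{m_t},\qquad\bar k_t\in[b,\Lambda].\tag{7}$$

Here $\sqrt{m_t}Z_t$ is the sum of the conditionally centered honest ratings in batch $t$, and $F_t$ is the sum of the attacker's changes.

**Lemma 3.** *Fix $T$. With probability at least $1-\delta$,*

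$$2(1-\gamma)\sum_{s=T-\ell}^{T-1}Z_s^2\le\ln(1/\delta)+p\ell\qquad\text{for all }0\le\ell\le T.$$

**Proof.** Conditionally on the past at the start of batch $s$, Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_s}\le e^{\lambda^2/8}$ for all real $\lambda$. Average over a centered Gaussian $\lambda$ of variance $4(1-\gamma)$. This gives the conditional bound $\mathbb Ee^{2(1-\gamma)Z_s^2}\le\gamma^{-1/2}$. By Markov's inequality, the claim fails at a given $\ell\ge1$ with probability at most $\delta\gamma^{\ell/2}$. These probabilities sum to at most $\delta$. ∎

**Lemma 4.** *If $\sigma_s=\dots=\sigma_{s+\ell-1}$, then $r_{s+\ell}\ge r_s\exp((\gamma-\gamma^2)\ell-3)$.*

**Proof.** By symmetry, take the common direction to be $+1$. Let $d_i$ and $\tilde r_i$ be $x_i-c_i$ and $r_i$ divided by $(1-\alpha)^{i-s}$. By (4),

$$d_s\ge-r_s,\qquad d_{i+1}=d_i+\gamma\tilde r_i,\qquad\tilde r_{i+1}\ge\max\{\tilde r_i,d_{i+1}\}.$$

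After $k=\lceil2/\gamma\rceil$ steps, $d_i\ge r_s$. From then on, $d_i$ grows by a factor of at least $1+\gamma$ per step. So $\tilde r_{s+\ell}\ge r_s(1+\gamma)^{\ell-k}$, which also holds trivially for $\ell<k$. Finally, $(1+\gamma)^k\le e^3$ and $(1+\gamma)(1-\alpha)\ge e^{\gamma-\gamma^2}$. ∎

### C.2 The Pathwise Bound

**Lemma 5.** *Fix $t$ and put $E=|e_t|$. Suppose that $X\ge A$, $L\ge0$, and*

$$|e_s|\le Ee^{\nu(t-s)}\qquad(0\le s\le t),\tag{8}$$

$$2(1-\gamma)\sum_{s=t-\ell}^{t-1}Z_s^2\le X-A+p\ell\quad(0\le\ell\le t),\qquad\sum_{s<t}|F_s|\le L.\tag{9}$$

*Let $u=b^{-1}\sqrt{\omega\gamma X/\mu_t}$ and $v=\omega\gamma L/(b\mu_t)$. Then, for an absolute constant $C$,*

$$E\le(1+C\gamma p)\min\{u+2v,\ \sqrt p\,u+v\}.$$

**Proof.** We may assume $E>u+v$. Writing $\mu=\mu_t$, we then have

$$X/\mu\le b^2E^2/(\omega\gamma),\qquad L/\mu\le bE/(\omega\gamma).\tag{10}$$

The quantity $\max\{|x_s|,|c_s|,r_s,1+z\}$ at most quadruples in each step. If $t<M$, this would give $E\le K_0\le\gamma\sqrt{A/2}\le u$. Hence $t\ge M$. We call $[t-M,t]$ the *window*.

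Steps 1–4 find a time in the window at which the error, the anchor's error and the radius are all $O(\gamma E)$. Step 5 bounds the disturbance needed to climb from there to $E$.

*Step 1: Crude bounds.* Let $s=t-\ell$ with $\ell\ge1$. We have $Z_s^2\le X+p\ell\le Xe^{\nu\ell}$ and $1/m_s\le e^{\nu\ell}/\mu$. By (10) and the choice of $A$,

$$|\xi_s|\le(2/\gamma)Ee^{\nu\ell},\qquad z/\sqrt{m_s}\le(b\gamma/4)Ee^{\nu\ell}.$$

Thus the last term in the definition of $r_{s+1}$ is at most $\alpha(\Lambda+3/\gamma)Ee^{\nu\ell}\le(\gamma/2)Ee^{\nu\ell}$. Also $r_0=1\le Ee^{\nu t}$, by (10). Induction using (4) and (8) now gives $|c_s-\theta|\le2Ee^{\nu(t-s)}$ and $r_s\le3Ee^{\nu(t-s)}$ for all $s\le t$. In the window, therefore,

$$|e_s|\le(1+\gamma)E,\qquad|c_s-\theta|\le3E,\qquad r_s\le4E,\tag{11}$$

and, for $s<t$,

$$z/\sqrt{m_s}\le b\gamma E/2,\qquad\alpha(|Y_s|+z/\sqrt{m_s})\le\gamma E.\tag{12}$$

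*Step 2: Few batches are bad.* Call batch $s<t$ *bad* if

$$|\xi_s|\ge\max\{z/\sqrt{m_s},\ b\gamma E/2\},$$

and *good* otherwise. Let $B(\ell)$ count the bad batches with $s\ge t-M-\ell$. In this range $m_s\ge\mu e^{-\tau\ell}/2$, and (9) gives $\sum Z_s^2\le X+p\ell$.

Each bad batch has either $|F_s|\ge m_sb\gamma E/4$ or $Z_s^2\ge\max\{z^2/4,\ m_sb^2\gamma^2E^2/16\}$. By (10), there are at most $8e^{\tau\ell}/(\gamma^2\omega)$ of the first kind and at most $32e^{\tau\ell}/(\gamma^3\omega)+4p\ell/z^2$ of the second. So

$$B(\ell)\le40e^{\tau\ell}/(\gamma^3\omega)+\gamma^3\ell.$$

The convex function $e^{\tau\ell}/\ell$ is at most $\omega\gamma^6/40$ at both $\ell_0$ and $\ell_1$. Consequently,

$$B(0)\le40\gamma^{-3},\qquad B(\ell)\le2\gamma^3\ell\quad(\ell_0\le\ell\le\ell_1).\tag{13}$$

In the latter range, we also have $6B(\ell)+7\le\gamma^2\ell$.

*Step 3: The rule does not stay stuck.* Put $y_s=(|e_s|-\gamma E)_+$ and $\psi_s=y_s/r_s$. Call time $s$ *stuck* if $\psi_s>1/\gamma$. We claim that no $\ell_0+1$ consecutive stuck times end in the window.

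Suppose that $s',\dots,s$ are stuck and that $k$ of the batches $s',\dots,s-1$ are bad. The error keeps its sign on this stretch, since $|e_i|>\gamma r_i$. By (7), a good batch cannot turn the direction from toward $\theta$ to away from it. So the directions form at most $2k+2$ constant runs. Moreover, $y_{i+1}\le y_i+\gamma r_i\le(1+\gamma^2)y_i$. Applying Lemma 4 to each run and using $\gamma\psi_s>1$, we get

$$(\gamma-2\gamma^2)(s-s')<\ln(\gamma\psi_{s'})+6k+6.\tag{14}$$

Now let $s$ be in the window, and let $s-\ell,\dots,s$ be the longest stuck stretch ending at $s$. Suppose $\ell\ge\ell_0$. Time $0$ is not stuck, and always $\psi_{i+1}\le(\psi_i+\gamma)/(1-\alpha)$. Hence $\ln(\gamma\psi_{s-\ell})\le1$.

If $\ell\le\ell_1$, then (13) and (14) give $(\gamma-2\gamma^2)\ell<\gamma^2\ell$, which is false.

If $\ell>\ell_1$, let $i\ge s-\ell_1$ be the first good batch. By (13), $s-(i+1)\ge(1-3\gamma^3)\ell_1$. Since batch $i$ is good,

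$$r_{i+1}\ge\alpha(|Y_i|+z/\sqrt{m_i})\ge\alpha b(|e_i|-\gamma E/2)\ge\alpha by_i.$$

Therefore $\gamma\psi_{i+1}\le1/(\alpha b)$. Applying (14) with $s'=i+1$ gives $(\gamma-4\gamma^2)\ell_1<\ln(1/(\alpha b))$. This contradicts the definition of $\ell_1$ and proves the claim.

*Step 4: The rule settles.* Call time $s$ *locked* if $\psi_s\le2\gamma$. By (7) and (12), a good batch in the window with $y_s>0$ steps toward $\theta$. This has two consequences for good batches in the window.

First, a locked time is followed by a locked time. Indeed, whether or not $y_s=0$, we have $y_{s+1}\le\gamma r_s\le2\gamma r_{s+1}$.

Second, consecutive unlocked times have a constant direction and decreasing $y_s$. By Lemma 4, a time that is not stuck leads to a locked time within $\ell_0$ good batches, because $\gamma^{-1}e^{3-(\gamma-\gamma^2)\ell_0}<2\gamma$.

Together with Step 3, these facts show that a time is locked whenever the $2\ell_0$ preceding batches are good and lie in the window. By (13), the window contains at most $N$ unlocked times. At its locked times, (11) gives $|e_s|\le9\gamma E$.

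Unroll the anchor's recursion from time $t-M$. For $t-M/2\le s\le t$,

$$|c_s-\theta|\le3(1-\alpha)^JE+9\gamma E+2\alpha NE\le10\gamma E.$$

With (12), this implies

$$r_{s+1}\le\max\{(1-\alpha)r_s,\ |e_{s+1}|+10\gamma E\}\qquad(t-M/2\le s<t).\tag{15}$$

The last $M/2$ times contain $J+1$ consecutive locked times, by the choice of $M$. Let $s_1$ be the last time of such a stretch. Then $|e_{s_1}|\le9\gamma E$, and (15) gives $r_{s_1}\le19\gamma E$.

*Step 5: The cost of climbing.* Put $a=20\gamma E$. For $s\ge s_1$, let $P_s=\max_{s_1\le i\le s}|e_i|$ and $D_s=P_{s+1}-P_s$. By (15), $r_s\le P_s+a$. Hence

$$D_s\le\gamma(P_s+a),\qquad P_{s_1}\le9\gamma E,\qquad E\le P_t\le(1+\gamma)E.$$

Whenever $D_s>0$, we have $|\xi_s|\ge b(P_{s+1}-a)$. This is trivial if $P_{s+1}\le a$. Otherwise $|e_s|\ge P_{s+1}-4\gamma E>\gamma r_s$, so the step went away from $\theta$. By (4), (7) and (12), that requires $|\xi_s|\ge b|e_s|-b\gamma E/2\ge b(P_{s+1}-a)$.

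Let $f_s\ge0$, for $s_1\le s<t$, be weights that vanish where $D_s=0$. In the window, $\sum Z_s^2\le X/(2(1-\gamma))$ and $1/m_s\le(1+\gamma)/\mu$. The Cauchy–Schwarz inequality and $\omega\ge1$ give

$$\sum_sf_s(P_{s+1}-a)\le\frac1b\sum_sf_s|\xi_s|\le(1+O(\gamma))\left(\frac{\|f\|_2\,u}{\sqrt{2\gamma}}+\frac{\|f\|_\infty\,v}\gamma\right).\tag{16}$$

First take $f_s=D_s$. The left side of (16) is at least

$$\tfrac12(P_t^2-P_{s_1}^2)-aP_t\ge(1-O(\gamma))E^2/2.$$

Also $\|f\|_\infty\le\gamma(P_t+a)$, and $\|f\|_2^2\le\gamma\sum_sD_s(P_s+a)\le\gamma(P_t+a)^2/2$. Thus $E\le(1+O(\gamma))(u+2v)$.

Next take $f_s=D_s/(P_s+a)\le\gamma$. Then

$$\sum_sf_s\le2\sum_s\ln(1+f_s)=2\ln\frac{P_t+a}{P_{s_1}+a}\le2p,$$

so $\|f\|_2^2\le2\gamma p$. The left side of (16) is at least $P_t-P_{s_1}-2a\sum_sf_s\ge(1-O(\gamma p))E$. Thus $E\le(1+O(\gamma p))(\sqrt p\,u+v)$. ∎

### C.3 Completing the Proof

Let $T$ be the batch containing rating $n+1$, so that $|\Theta_n-\theta|\le|e_T|$. Work on the event of Lemma 3. Choose $t\le T$ to maximize $|e_t|e^{\nu t}$, and put $j=T-t$. Then (8) holds.

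Let $X_0=A+\ln(1/\delta)$, $X=X_0e^{\nu j}$ and $L=L_n$. Since $A\nu\ge p$, we have $X\ge X_0+pj$, so (9) holds. Since $\tau\le\nu$, the numbers $u$ and $v$ of Lemma 5 are at most $e^{\nu j}u_0$ and $e^{\nu j}v_0$, where

$$u_0=\frac1b\sqrt{\frac{\omega\gamma X_0}{\mu_T}},\qquad v_0=\frac{\omega\gamma L_n}{b\mu_T}.$$

As $|e_T|\le e^{-\nu j}|e_t|$, Lemma 5 yields

$$|\Theta_n-\theta|\le(1+C\gamma p)\min\{u_0+2v_0,\ \sqrt p\,u_0+v_0\}.\tag{17}$$

Put $h=\gamma/\tau$. We have $n<\sum_{s\le T}m_s\le(1+\gamma)^2\mu_T/\tau$, and hence $\gamma/\mu_T\le(1+\gamma)^2h/n$.

It remains to bound $h\omega$. If $\tau\ell_1\le1$, then $\omega=1$. Otherwise $h/\ell_1<\gamma$. In both cases, $\tau\le\nu$ gives $\tau\ell_1\le1+\ln(1/b)/((1-4\gamma)h)$. Therefore

$$h\omega\le\max\big\{h,\ 120\gamma^{-5}b^{-1/((1-4\gamma)h)}\big\}.$$

Let $\chi=(1+C\gamma p)^2(1+\gamma)^2$. Given $\zeta$, choose $\gamma$ so small that $\chi/(1-4\gamma)\le1+\zeta$. Enlarge $A$ so that $A\ge\max\{\sqrt p,120\chi\gamma^{-5}\}$, and let $H_0=\max\{A,2\chi M\}$.

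For $H\ge H_0$, set $\tau=\gamma\chi/H$, which is at most $\nu$. Then $\chi h\omega\le\Pi(b)$, and (17) is at most $\min\{U+2V,AU+V\}$. None of $\gamma,\alpha,z,\tau$ depends on $b$, $n$, $\delta$ or the attacker.

Taking $L_n=0$ gives the noise price. Integrating the tail bound for $|\Theta_n-\theta|-V$ gives $\mathbb E|\Theta_n-\theta|\le\mathbb E[V]+Ab^{-1}\sqrt{\Pi(b)(A+1)/n}$, which is the manipulation price. ∎

## Appendix D: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Suppose a rule has price $H$, of either kind, on both $\mathcal L(1)$ and $\mathcal L(1/\kappa)$. Replacing $H$ by $\max\{H,1\}$, Theorem 1 gives $H\ln(60H)\ge\ln\kappa$. Hence $H\ge(1-o(1))\ln\kappa/\ln\ln\kappa$.

Conversely, fix $\zeta>0$ and take $H=(1+2\zeta)\ln\kappa/\ln\ln\kappa$ in Theorem 2. For large $\kappa$, we have $H\ge H_0$ and

$$A\kappa^{(1+\zeta)/H}=A(\ln\kappa)^{(1+\zeta)/(1+2\zeta)}\le H.$$

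So $\Pi(b)=H$ for all $b\in[1/\kappa,1]$. Since $\zeta$ is arbitrary and $\mathcal L(b)\subset\mathcal B(b)$, all four statements follow. ∎

**Proof of Theorem 4.** Let $W_n=\sum_{j\le n}w_j$ and $\ell=\lceil n/(12H)\rceil$. Consider $\mathcal L(1)$ with $\theta=1/2$.

Suppose the last $\ell$ ratings carry at least half of $W_n$. With probability at least $2^{-\ell-1}$, they all equal $1$ and the earlier ratings have a nonnegative weighted deviation from $1/2$. On this event $\Theta_n\ge3/4$, so (2) requires $2^{-\ell-1}\le e^{A-n/(16H)}$. This fails for large $n$. Thus $W_n\le2W_{n-\ell}$ for all large $n$, and iteration gives $W_n=O(n^{9H})$.

Now consider $\mathcal L(b)$ with $\theta=1/2$. Using $1-by\ge(1-y)^b$ on $[0,1]$,

$$\big|\mathbb E[\Theta_n-\theta\mid R_1]\big|=\frac12\prod_{j=2}^n\Big(1-\frac{bw_j}{W_j}\Big)\ge\frac12\Big(\frac{W_1}{W_n}\Big)^b=\Omega(n^{-9Hb}).$$

A finite noise price implies $\mathbb E|\Theta_n-\theta|=O(n^{-1/2})$. This forces $b\ge1/(18H)$. ∎
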